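# The Cost of Conditioning on the Relevant Subset in Adaptive Nonlinear Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relevant subset designs are justified by inference conditional on the design points and the configuration of the responses. In a nonlinear model the design must follow an estimate of the parameter, so these statistics are no longer ancillary. This work determines how much Fisher information can remain after conditioning on them. The one-step ahead design can leave only one observation's worth. Over all adaptive designs, the least loss on average over any open set of parameters is asymptotically $\kappa(\theta)\sqrt n$ observations, where $\kappa$ is explicit, and three runs attain it. Outside a small set of parameters the loss can be reduced to order $(\log n)^4$. When the optimal support points move with the parameter, this order is exact.

## 1 Introduction

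Consider responses from the nonlinear regression model

$$y_k=\eta(x_k,\theta)+\varepsilon_k,\qquad k=1,\dots,n,$$

where $\theta\in\Theta\subset\mathbb R^p$, $x_k\in\mathcal X$, and the errors are independent with known density $f=e^{l}$. Let $X=(x_1,\dots,x_n)$. Let $A$ be the *configuration*, the collection of differences $y_j-y_k$ between responses taken at the same point.

If $X$ is fixed in advance then $(X,A)$ is ancillary. Following Fisher (1934) and Efron and Hinkley (1978), inference is then restricted to the *relevant subset*, on which $(X,A)$ takes its observed value. Write $\mathcal C=\sigma(X,A)$, and let $S$ and $I$ be the score and the observed information at $\theta$. The Fisher information in the conditional distribution of the data is

$$H=\operatorname{Var}_\theta(S\mid\mathcal C).$$

For a fixed design $H=E_\theta(I\mid\mathcal C)$, which Lane (2021) calls the Fisher information in the relevant subset. His *relevant subset designs* (RSDs) choose the points sequentially in order to make this quantity large.

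In a nonlinear model the best points depend on $\theta$, and the RSD computes them from the current maximum likelihood estimate (MLE). The design then carries information about $\theta$, which conditioning discards. If $F=\operatorname{Var}_\theta S$ is the information in the sample and $L=\operatorname{Var}_\theta E_\theta(S\mid \mathcal C)$ is the information in $(X,A)$, then

$$F=E_\theta H+L. \tag{1}$$

A design that tracks $\theta$ poorly has a small $F$, and one that tracks it well has a large $L$. This work asks how much information an adaptive design can leave in its own relevant subset.

### 1.1 The Deficiency of a Design

An *adaptive design* is any rule, possibly depending on $n$, that chooses $x_k$ as a measurable function of $y_1,\dots,y_{k-1}$ and an independent random seed $U$. Let $\xi_n$ be the empirical distribution of the design points. For a probability measure $\xi$ on $\mathcal X$ define

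$$M(\xi,\theta)=\mu\int\dot\eta\,\dot\eta^T\,d\xi,\qquad \dot\eta=\nabla_\theta\eta,\qquad \mu=E\,l'(\varepsilon)^2 .$$

Information is measured by a concave criterion $\Phi=\Phi_\theta$ that is homogeneous of degree one. Examples are multiples of $|M|^{1/p}$ and of $1/(c_\theta^TM^{-1}c_\theta)$. The fixed locally optimal design (FLOD) $\xi^*(\theta)$ maximizes $\Phi_\theta\{M(\xi,\theta)\}$, and $M^*$ denotes its information matrix. The criterion is scaled so that $\Phi_\theta(M^*)=1$. In the spirit of Hodges and Lehmann (1970), define the *deficiency*

$$\mathcal D_n(\theta)=n-E_\theta\Phi_\theta(H).$$

This is the number of optimally placed observations that the relevant subset lacks. The FLOD at the true parameter has bounded deficiency, but it cannot be used in practice.

### 1.2 Conditioning after Adaptation

In linear models the adaptation can be driven by $A$ alone. The design is then ancillary and $L=0$ (Lane, 2019a, Theorem 5.1; see also Lane, 2022). For designs that are not ancillary, Lane (2019b) computes the conditional information for binary responses, and Tarima and Flournoy (2022) use (1) to measure the cost of interim decisions. Chen and Andrews (2023) find optimal conditional procedures for batched bandits. They show that the assignment probabilities of Thompson sampling can reveal the past contrasts.

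In selective inference $H$ is the leftover information of Fithian, Sun and Taylor (2014). Adding noise before selection preserves some of it (Tian and Taylor, 2018; Rasines and Young, 2023). Neufeld, Perry and Witten (2026) review the resulting trade-off.

These works evaluate a given rule, or optimize the analysis that follows it. To my knowledge, the best value of the conditional information over all adaptive designs has not been determined for a model in which the design must be learned.

### 1.3 Summary of Contributions

Section 2 shows that the one-step ahead RSD can lose almost all of its information to conditioning. Section 3.1 gives a lower bound $\kappa(\theta)\sqrt n$ on the local average deficiency of every adaptive design, and a design that attains it. Section 3.2 shows that this average can be concentrated on a small set of parameters. The least possible volume of the set where $\mathcal D_n>D$ has order $\min\{1,(\log n)^2/\sqrt D\}$ for $D\le n^a$, $a<1/2$. Examples are in Section 4, and the conditions and proofs are in Section 6.

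## 2 The Fisher Information in the Relevant Subset after Adaptation

Let $W=W(\theta)=\nabla\Phi_\theta(M^*)$ and $g(x,\theta)=1-\mu\,\dot\eta^TW\dot\eta$. The general equivalence theorem gives $g\ge0$. Concavity and homogeneity give $\Phi(H)\le\operatorname{tr}(WH)$, so by (1)

$$\mathcal D_n(\theta)\ \ge\ E_\theta\sum_{k=1}^n g(x_k,\theta)+\operatorname{tr}(WL)\ \ge\ 0. \tag{2}$$

The first term is the cost of misplaced points and the second is the cost of conditioning. The second can be nearly the whole experiment.

Take $\eta=e^{-\theta x}$ on $[0,x_{\max}]$. Let $\hat\theta_k$ be the MLE from $k$ observations over an interval $[a_1,a_2]$ with $a_1>1/x_{\max}$. When $p=1$, Algorithm 1 of Lane (2021) maximizes $\dot\eta(x,\hat\theta_k)^2$, whatever the ancillary weights are. Thus $x_{k+1}=1/\hat\theta_k$. Suppose the initial run places $m$ observations at one point of $[1/a_2,1/a_1]$.

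**Proposition 2.1.** *Assume condition (C1) of Section 6 and that $l$ is strictly concave. For each $\theta\in(a_1,a_2)$ there are $C<\infty$ and $\varrho<1$ such that, for all $n>m$,*

$$P_\theta\{\Phi(H)\le1\}\ge1-C\varrho^m .$$

The information in the sample has order $n$, yet the relevant subset holds at most one observation's worth. As in the argument of Chen and Andrews (2023), the reason is that the design can be inverted to recover the responses.

**Remark 1.** Theorem 2.2 of Lane (2021) approximates $H$ by a hybrid measure for fixed designs. Proposition 2.1 shows that it does not extend to the adaptive design. The proposition does not conflict with the simulations in that paper, which report the hybrid measure and unconditional quantities.

## 3 Optimal Designs for Conditional Inference

Throughout, $\Theta_0\subset\Theta$ is a compact box with nonempty interior. Let $\Theta_1\subset\Theta$ be a compact box containing $\Theta_0$ in its interior, and write $[t]$ for the projection of $t$ onto $\Theta_1$. Fix $t_0\in\Theta_1$.

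A *run of size $m$ at $t$* allocates $m$ observations according to $\xi^*(t)$, with counts rounded by a fixed rule. Its *estimate* is a smooth function, defined in Section 6.1, of the sample medians at the support points.

### 3.1 The Average Deficiency

The efficiency lost by using $\xi^*(t)$ when the parameter is $\theta$ is

$$R(t,\theta)=1-\Phi_\theta\{M(\xi^*(t),\theta)\}=(t-\theta)^TB(\theta)(t-\theta)+O(|t-\theta|^3).$$

The expansion defines a symmetric matrix $B(\theta)\ge0$. Put

$$\kappa(\theta)=2\operatorname{tr}\big\{(W^{1/2}BW^{1/2})^{1/2}\big\}.$$

To motivate this constant, note that a design carrying information $L$ should locate $\theta$ with covariance about $L^{-1}$. The infimum of $n\operatorname{tr}(BL^{-1})+\operatorname{tr}(WL)$ over $L$ is $\kappa\sqrt n$.

**Theorem 3.1.** *Under conditions (C1)–(C4) of Section 6, every sequence of adaptive designs satisfies*

$$\liminf_{n\to\infty}\ n^{-1/2}\int_{\mathcal O}\mathcal D_n(\theta)\,d\theta\ \ge\ \int_{\mathcal O}\kappa(\theta)\,d\theta$$

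*for every open $\mathcal O\subset\Theta_0$.*

The bound is attained by adding a calibrated amount of noise to the interim estimate. For $\epsilon>0$ let $\Lambda(t)$ be the positive definite solution of

$$\Lambda\{W(t)+\epsilon\,\mathrm{Id}\}\Lambda=B(t)+\epsilon\,\mathrm{Id}.$$

Let $Z_1,Z_2$ be independent standard normal vectors, independent of the errors.

**Algorithm 1.** Perturbed design.

1. Perform a run of size $m_1=\lceil n^{2/5}\rceil$ at $t_0$, with estimate $\hat\theta_1$. Set $T_1=\hat\theta_1+m_1^{-1/2}Z_1$.
2. Perform a run of size $m_2=\lceil n^{3/5}\rceil$ at $[T_1]$, with estimate $\hat\theta_2$. Set $T_2=\hat\theta_2+n^{-1/4}\Lambda([T_1])^{-1/2}Z_2$.
3. Use the remaining observations in one run at $[T_2]$.

**Theorem 3.2.** *Under (C1)–(C4), if $\epsilon=\epsilon_n\to0$ slowly enough, Algorithm 1 satisfies $\mathcal D_n(\theta)\le\{\kappa(\theta)+o(1)\}\sqrt n$ uniformly on $\Theta_0$.*

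**Remark 2.** The rate $\sqrt n$ is familiar from the choice of a pilot size in two-stage designs (Lane, Yao and Flournoy, 2014). There it reflects the restriction to two stages. Theorem 3.1 holds for any number of runs, so here it is caused by conditioning.

**Remark 3.** The proof of Theorem 3.1 uses only that $\xi_n$ is $\mathcal C$-measurable. The bound therefore persists if one conditions on the unordered design alone. Lane's inference objective is $E\Psi(H)$ with $\Psi=1/\Phi$. Since $E\Psi(H)\ge1/(n-\mathcal D_n)$, the lower bounds of this paper also apply to it.

### 3.2 The Deficiency at Most Parameter Values

Theorem 3.1 does not hold pointwise. If the interim estimate is rounded instead of perturbed, the design is nearly deterministic unless $\theta$ is close to the edge of a rounding cell. Rounding is the basic device of replicable learning (Impagliazzo et al., 2022), and Banihashem et al. (2026) study the cost of composing replicable steps adaptively.

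**Algorithm 2.** Rounded design with parameter $h\ge1$.

1. Perform runs of sizes $m_j=2^j\lceil h^2\rceil$, $j=0,1,\dots$, shortening the last so that the total is $n$. Run 0 is at $t_0$.
2. After run $j$, round its estimate to the nearest point $t$ of the lattice $hm_j^{-1/2}\mathbb Z^p$. Perform run $j+1$ at $[t]$.

Let vol denote Lebesgue measure on $\Theta_0$, normalized to have mass one. Define

$$V_n(D)=\inf\ \operatorname{vol}\{\theta\in\Theta_0:\mathcal D_n(\theta)>D\},$$

where the infimum is over all adaptive designs. Condition (C5) below says that each support point either moves with $\theta_1$ or gives no information about it.

**Theorem 3.3.** *Assume (C1)–(C5) and fix $0<a<1/2$. There are $c,C>0$ such that, for all large $n$ and all $1\le D\le n^a$,*

$$c\min\Big\{1,\frac{(\log n)^2}{\sqrt D}\Big\}\ \le\ V_n(D)\ \le\ C\,\frac{(\log n)^2}{\sqrt D}.$$

*Moreover, $V_n(D_n)\to1$ whenever $D_n=o\{(\log n)^4\}$. The upper bound is achieved by Algorithm 2 and does not require (C5).*

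Thus $(\log n)^4$ is a threshold. A deficiency of any larger order can be achieved at all but a vanishing fraction of the parameters. A deficiency of any smaller order can be achieved only at a vanishing fraction.

The exponent has the following explanation. A rounding cell that is $h$ standard errors wide costs about $h^2$ observations per run. Each edge spoils a band about $\sqrt{\log n}$ standard errors wide, and there are about $\log n$ runs. Most parameters escape every band only if $h\gtrsim(\log n)^{3/2}$, which gives a total cost of $(\log n)^4$. The lower bound shows that every design, randomized or not, has such bands.

## 4 Examples

Condition (C1) holds for normal errors and for the three error laws simulated by Lane (2021). The Cauchy and $q$-Gaussian laws are Student laws. For these and the normal law, $l''$ is bounded in a complex strip, so $|f(y+iv)|\le f(y)e^{Cv^2}$. For $f\propto e^{-y^4/4}$ one has $|f(y+iv)|\le f(y)e^{3y^2v^2/2}$, whose integral is at most $1+Cv^2$ for $|v|\le1$.

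*Example 1.* Let $\eta=e^{-\theta x}$ with $\theta>1/x_{\max}$. The FLOD is the point $1/\theta$, and $g=1-(\theta xe^{1-\theta x})^2$. Conditions (C2)–(C5) hold, with $B=\theta^{-2}$ and $W=e^2\theta^2/\mu$. Hence

$$\kappa=2e/\sqrt\mu .$$

In the model of Proposition 2.1, Algorithm 1 therefore retains all but about $2e\sqrt{n/\mu}$ observations.

*Example 2.* Write the Michaelis–Menten model on $[0,b]$ as $\eta=\theta_2u$, where

$$u=\frac{x(\theta_1+b)}{b(\theta_1+x)} .$$

Here $\theta_1>0$ is the Michaelis constant and $\theta_2>0$ is the mean response at $b$. With $\beta=b/\{\theta_1(\theta_1+b)\}$, the gradient is $\dot\eta=(-\theta_2\beta u(1-u),\,u)^T$.

The $D$-optimal design has equal weights at $u=1/2$ and $u=1$, and

$$g=(1-2u)^2(1-u)(1+5u).$$

The first point, $b\theta_1/(b+2\theta_1)$, moves with $\theta_1$. The second gives no information about $\theta_1$. Thus (C2)–(C5) hold.

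Moving the first point to $u$ gives efficiency $4u(1-u)$. So the only nonzero entry of $B$ is $B_{11}=\beta^2/4$. Also $W_{11}=20/(\mu\theta_2^2\beta^2)$, and therefore

$$\kappa=\frac{2\sqrt{5/\mu}}{\theta_2}.$$

For the parameter values in Lane's first example, $\theta_2=39.3$. Cauchy errors of scale $1.39$ then give $\kappa\approx0.22$.

## 5 Discussion

When the design does not depend on $\theta$, conditioning on the relevant subset is free. Adapting to the configuration can then recover at most a bounded number of observations, because the FLOD already has bounded deficiency. When the design must be learned, the results above show that conditioning has an unbounded price. It is $\kappa\sqrt n$ if the guarantee must hold on average or uniformly. With moving support points it has order $(\log n)^4$ if a small set of parameters may be sacrificed. In both cases the optimal designs deliberately blur the interim estimate.

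Three points are not settled here. The upper bounds concern $E\Phi(H)$, and extending them to $E\Psi(H)$ would require control of the lower tail of $H$. The constants in Theorem 3.3 are not identified. Finally, its lower bound does not cover models in which only the optimal weights depend on $\theta$.

## 6 Technical Details

The following conditions are used.

- **(C1)** The density $f$ is positive and has median zero. The variables $l'(\varepsilon)$ and $l''(\varepsilon)$ have moments of all orders. The function $f$ extends holomorphically to a strip about the real axis, in which $\int|f(y+iv)|\,dy\le e^{Cv^2}$.
- **(C2)** $\mathcal X$ is a compact Euclidean set, $\Theta$ is open, and $\eta$ is real analytic on a neighborhood of $\mathcal X\times\Theta$.
- **(C3)** On nonnegative definite matrices, $\Phi_\theta$ is nonnegative, concave, Loewner increasing and homogeneous of degree one. On positive definite matrices it is positive, and smooth jointly with $\theta$.
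- **(C4)** The FLOD is unique and equals $\sum_{i=1}^dw_i(\theta)\delta_{x_i^*(\theta)}$, with smooth positive weights and smooth distinct points. For each $t\in\Theta$, the map $\theta\mapsto\boldsymbol\eta(t,\theta)=(\eta(x_i^*(t),\theta))_{i\le d}$ is one-to-one and its Jacobian has rank $p$.
- **(C5)** On $\Theta_0$, $W$ is positive definite and $g(x,\theta)\ge c\min_i|x-x_i^*(\theta)|^2$. For each $i$, either (a) $\partial x_i^*/\partial\theta_1\neq0$ throughout $\Theta_0$, or (b) neither $x_i^*(\theta)$ nor $\eta(x_i^*(\theta),\theta)$ depends on $\theta_1$.

Constants $c,C$ may change from line to line. They do not depend on $n$, on the design, or on $\theta\in\Theta_0$.

### 6.1 Preliminaries

Given $U$, the responses have density $p_\theta=\prod_kf(y_k-\eta(x_k,\theta))$. This is holomorphic in $\theta$ near every real point. Integrating over $y_n,\dots,y_1$ in turn shows that its $L^1$ norm is locally bounded there. Cauchy's formula therefore justifies the exchanges of derivatives and integrals below.

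Put $N=nM(\xi_n,\theta)$. Both $S$ and $I-N$ are sums of martingale differences with bounded moments. Hence

$$E(I-N)=0,\qquad E\|I-N\|^2\le Cn,\qquad E|S|^8\le Cn^4. \tag{3}$$

The first lemma applies the identity of Louis (1982) to two different completions of $(X,A)$.

**Lemma 6.1.** *Suppose $(X,A)$ is a function, not involving $\theta$, of the errors and a random vector $T$. Suppose that, given the errors, $T$ has a positive density $q_\theta$ that can be differentiated twice under the integral sign. If $\tilde I=-\nabla^2\log q_\theta$, then $H\ge E(I-\tilde I\mid\mathcal C)$. For a fixed design, $E(S\mid\mathcal C)=0$ and $H=E(I\mid\mathcal C)$.*

*Proof.* Let $\tilde S=\nabla\log q_\theta$. For bounded $\phi$, differentiate $E_\theta\phi(X,A)$ once and twice, using first $p_\theta$ and then $q_\theta$. This gives

$$E(S\mid\mathcal C)=E(\tilde S\mid\mathcal C),\qquad E(SS^T-I\mid\mathcal C)=E(\tilde S\tilde S^T-\tilde I\mid\mathcal C).$$

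Thus $H=E(I-\tilde I\mid\mathcal C)+\operatorname{Var}(\tilde S\mid\mathcal C)$. For a fixed design no $T$ is needed, so $\tilde S=0$ and $\tilde I=0$. ∎

**Lemma 6.2.** *Let $N/n$ range over a compact set of positive definite matrices. If $H\ge0$ and $H'\le H$ is symmetric, then*

$$\Phi(H)\ge\Phi(N)+\operatorname{tr}\{\nabla\Phi(N)(H'-N)\}-C\|H'-N\|^2/n .$$

*Proof.* If $\|H'-N\|\le cn$ with $c$ small, use monotonicity and Taylor's theorem. Otherwise the right side is negative once $C$ is large. ∎

Together with (3), these lemmas show that the FLOD at the true parameter has bounded deficiency.

It remains to define the estimate from a run. By (C4), $(t,\theta)\mapsto(t,\boldsymbol\eta(t,\theta))$ embeds a neighborhood of $\Theta_1\times\Theta_1$. So there is a smooth, compactly supported $\Gamma$ with

$$\Gamma(t,\boldsymbol\eta(t,\theta))=\theta\qquad\text{for }t,\theta\in\Theta_1 .$$

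The estimate from a run at $t$ is $\Gamma(t,\cdot)$ applied to the vector of sample medians. It equals $\hat\theta=\Gamma(t,\boldsymbol\eta(t,\theta)+e)$, where $e$ is the vector of error medians. Hence $|\hat\theta-\theta|\le C\min(|e|,1)$. For a run of size $m$, Hoeffding's inequality gives, conditionally on earlier runs,

$$P\{\min(|e|,1)>u\}+P\{|\hat\theta-\theta|>u\}\le Ce^{-cmu^2},\qquad u>0. \tag{4}$$

Finally, (C4) makes $M(\xi^*(t),\theta)$ positive definite for all $t,\theta\in\Theta_1$. For a design made of $r=o(n)$ runs, of sizes $m_j$ at points $t_j$, Lemma 6.2 therefore applies. Superadditivity of $\Phi$ gives

$$n-\Phi(N)\le\sum_jm_jR(t_j,\theta)+Cr, \tag{5}$$

where the last term accounts for rounding the counts.

### 6.2 Proof of Proposition 2.1

All design points lie in $[1/a_2,1/a_1]$. Over this interval the Hellinger affinity between one response under $\theta$ and one under $a_i$ is at most some $\varrho<1$, for $i=1,2$. The square root of the likelihood ratio of $a_i$ to $\theta$ after $k$ observations thus has mean at most $\varrho^k$. It follows that $P_\theta(\hat\theta_k=a_i)\le\varrho^k$.

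Let $\Omega\in\sigma(X)$ be the event that $\hat\theta_m,\dots,\hat\theta_{n-1}$ are all interior. Then $P_\theta(\Omega^c)\le2\varrho^m/(1-\varrho)$. On $\Omega$, for $m\le k<n$,

$$\sum_{j\le k}l'\{y_j-\eta(x_j,1/x_{k+1})\}\,\dot\eta(x_j,1/x_{k+1})=0 .$$

For $k=m$ and given $A$, the left side is strictly monotone in $y_1$. For $k>m$ it is strictly monotone in $y_k$. By induction, $(X,A)$ determines $y_1,\dots,y_{n-1}$ on $\Omega$.

If $x_n$ repeats an earlier point, $y_n$ is also determined and $H=0$. Otherwise $(X,A)$ does not involve $y_n$, and $H=\mu\dot\eta(x_n,\theta)^2\le M^*$. ∎

### 6.3 Proof of Theorem 3.1

Let $\pi$ be smooth, with $0\le\pi\le1$ and compact support in $\mathcal O$. Write $\bar E(\cdot)=\int\pi(\theta)E_\theta(\cdot)\,d\theta$. It suffices to consider subsequences along which $\int\pi\mathcal D_n=O(\sqrt n)$.

*Step 1: separating the two costs.* Fix $\lambda\in(0,1)$ and set

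$$M_\lambda=(1-\lambda)M(\xi,\theta)+\lambda M^*(\theta),\qquad \rho(\xi,\theta)=1-\Phi_\theta(M_\lambda),\qquad W_\xi=\nabla\Phi_\theta(M_\lambda).$$

The last two functions are smooth in $\theta$. Their derivatives are jointly continuous in $(\xi,\theta)$, for the weak topology on the compact set of designs. By (C4), $\rho\ge0$, with equality only at $\xi=\xi^*(\theta)$.

Euler's identity and the inequality $\operatorname{tr}(W_\xi M^*)\ge\Phi(M^*)=1$ give

$$1-\rho\ge(1-\lambda)\operatorname{tr}\{W_\xi M(\xi,\theta)\}+\lambda .$$

Hence $\operatorname{tr}\{W_\xi M(\xi,\theta)\}\le1-\rho$.

Now take $\xi=\xi_n$ and $s=E(S\mid\xi_n)$. Since $\Phi(H)\le\operatorname{tr}(W_\xi H)$ and $E(H\mid\xi_n)\le\operatorname{Var}(S\mid\xi_n)$,

$$E\Phi(H)\le E\operatorname{tr}(W_\xi N)+E\operatorname{tr}\{W_\xi(I-N)\}+E\operatorname{tr}\{W_\xi(SS^T-I)\}-E\,s^TW_\xi s .$$

The first term is at most $n-nE\rho$. In the second, $W_\xi$ may be replaced by $W_\xi-W$, by (3). For the third, note that $p_\theta(SS^T-I)=\nabla^2p_\theta$. Two integrations by parts in $\theta$ show that its integral against $\pi$ is $O(1)$. Therefore

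$$\int\pi\mathcal D_n\ \ge\ \bar E\big[n\rho+s^TW_\xi s\big]-C\sqrt n\,\big(\bar E\|W_\xi-W\|^2\big)^{1/2}-C. \tag{6}$$

It follows that $\bar E\rho\to0$. By compactness, the distance from $\xi_n$ to $\xi^*(\theta)$ tends to zero in $\bar E$-measure. The error terms in (6) are then $o(\sqrt n)$.

*Step 2: a gradient bound.* Let $B_\lambda(\theta)=\frac12\nabla_\theta^2\rho(\xi,\theta)$, evaluated at $\xi=\xi^*(\theta)$ after differentiating. The expansion that defines $B$ also gives

$$R(\theta,t)=(t-\theta)^TB(\theta)(t-\theta)+O(|t-\theta|^3).$$

Hence $B_\lambda\to B$ uniformly as $\lambda\to0$.

Fix $\epsilon>0$, and put $B'=B_\lambda+\epsilon\,\mathrm{Id}$ and $W'=W+\epsilon\,\mathrm{Id}$. There is $\delta>0$ such that $\rho(\xi,\theta)\le\delta$ implies

$$W_\xi\le W',\qquad \nabla\rho^TB'^{-1}\nabla\rho\le4\rho. \tag{7}$$

Indeed, if $\rho$ is small then $\xi$ is close to $\xi^*(\theta)$. So $W_\xi$ is close to $W$, the gradient $\nabla\rho$ is small, and the Hessian of $\rho(\xi,\cdot)$ is at most $2B'(\theta)$ on a fixed ball about $\theta$. Taylor's theorem then gives

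$$0\le\rho\big(\xi,\theta-\tfrac12B'^{-1}\nabla\rho\big)\le\rho-\tfrac14\nabla\rho^TB'^{-1}\nabla\rho .$$

*Step 3: integration by parts.* This step follows the proof of the van Trees inequality (Gill and Levit, 1995). Polar decomposition gives an orthogonal matrix $Q(\theta)$, smooth in $\theta$, with

$$\operatorname{tr}(W'^{1/2}QB'^{1/2})=\operatorname{tr}\big\{(W'^{1/2}B'W'^{1/2})^{1/2}\big\}.$$

Put $K=W'^{-1/2}QB'^{-1/2}$, so that $K^TW'K=B'^{-1}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one near zero, and equal to zero above $\delta$. Define

$$v(\xi,\theta)=\chi(\rho)\,W_\xi K\nabla\rho .$$

By the Cauchy–Schwarz inequality and (7),

$$\sqrt n\,|s^Tv|\le2(n\rho)^{1/2}(s^TW_\xi s)^{1/2}\le n\rho+s^TW_\xi s .$$

On the other hand,

$$-\bar E\,s^Tv=-\bar E\,S^Tv=\int E_\theta\operatorname{div}_\theta(\pi v)\,d\theta\ \longrightarrow\ 2\int\pi\operatorname{tr}(WKB_\lambda)\,d\theta .$$

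The limit holds by bounded convergence, since $\rho$ and $\nabla\rho$ vanish at $\xi=\xi^*(\theta)$. Together with (6), this bounds $\liminf n^{-1/2}\int\pi\mathcal D_n$ from below by the last integral.

The matrices $WW'^{-1/2}-W'^{1/2}$ and $B'^{-1/2}B_\lambda-B'^{1/2}$ have norm at most $\sqrt\epsilon$. So $2\operatorname{tr}(WKB_\lambda)\to\kappa$ uniformly as $\epsilon\to0$ and then $\lambda\to0$. Finally, use $\mathcal D_n\ge0$ and let $\pi$ increase to the indicator of $\mathcal O$. ∎

### 6.4 Proof of Theorem 3.2

First fix $\epsilon$. All limits are uniform on $\Theta_0$.

The pair $(X,A)$ is a function of $T=(T_1,T_2)$ and the errors. Given the errors, the density of $T$ is a product of two normal densities. Their precision matrices are $P_1=m_1\mathrm{Id}$ and $P_2=\sqrt n\,\Lambda([T_1])$, and their means are

$$\alpha_1(\theta)=\Gamma(t_0,\boldsymbol\eta(t_0,\theta)+e_1),\qquad \alpha_2(\theta)=\Gamma([T_1],\boldsymbol\eta([T_1],\theta)+e_2).$$

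Here $e_1,e_2$ are functions of the errors and $T_1$ alone. The means have bounded derivatives in $\theta$, so Lemma 6.1 applies, with

$$\tilde I=\sum_{j=1}^2\Big\{\dot\alpha_j^TP_j\dot\alpha_j-\sum_{i=1}^p(P_j^{1/2}Z_j)_i\,\nabla^2\alpha_{ji}\Big\}.$$

Since $\dot\alpha_2=\mathrm{Id}+O\{\min(|e_2|,1)\}$, inequality (4) gives $n^{-1/2}\tilde I\to\Lambda(\theta)$ in $L^2$. It also gives $\nabla\Phi(N)\to W$ in $L^2$.

Apply Lemma 6.2 with $H'=E(I-\tilde I\mid\mathcal C)$. The matrix $N$ is $\mathcal C$-measurable, so Jensen's inequality and (3) yield

$$
\begin{aligned}
E\Phi(H)&\ge E\Phi(N)+E\operatorname{tr}\{(\nabla\Phi(N)-W)(I-N)\}-E\operatorname{tr}\{\nabla\Phi(N)\tilde I\}-C\\
&=E\Phi(N)-\sqrt n\operatorname{tr}(W\Lambda)+o(\sqrt n).
\end{aligned}
$$

In (5), the first run contributes $O(m_1)$ and the second contributes $O(m_2/m_1)$ in expectation. By (4), $n^{1/4}([T_2]-\theta)-\Lambda(\theta)^{-1/2}Z_2\to0$ in $L^3$. The third run therefore contributes $\sqrt n\operatorname{tr}(B\Lambda^{-1})+o(\sqrt n)$. Thus

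$$n^{-1/2}\mathcal D_n\le\operatorname{tr}(W\Lambda)+\operatorname{tr}(B\Lambda^{-1})+o(1).$$

With $W'=W+\epsilon\,\mathrm{Id}$ and $B'=B+\epsilon\,\mathrm{Id}$, the equation $\Lambda W'\Lambda=B'$ gives

$$\operatorname{tr}(W'\Lambda)=\operatorname{tr}(B'\Lambda^{-1})=\operatorname{tr}\big\{(W'^{1/2}B'W'^{1/2})^{1/2}\big\}.$$

This tends uniformly to $\kappa/2$ as $\epsilon\to0$. A diagonal choice of $\epsilon_n$ completes the proof. ∎

### 6.5 Proof of the Upper Bound in Theorem 3.3

The bound is trivial unless $D\ge(\log n)^4$. Use Algorithm 2 with $h^2=D/(C_1\log n)$, where $C_1$ is chosen below. There are $O(\log n)$ runs. By (4) there is $\ell=C\sqrt{\log n}$ such that, with probability at least $1-n^{-6}$, the estimate from every run $j$ before the last is within $\ell m_j^{-1/2}$ of $\theta$.

Call $\theta$ *exceptional* if, for some such $j$, it is within $\ell m_j^{-1/2}$ of the boundary of a rounding cell of run $j$. The meshes $hm_j^{-1/2}$ are at most one, so each run contributes volume at most $C\ell/h$. The exceptional set thus has volume at most $C(\log n)^2/\sqrt D$.

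Let $\theta$ be any other point. Let $x^0$ be the fixed design obtained by rounding $\theta$ itself after every run. The event $\Omega=\{X=x^0\}$ has probability at least $1-n^{-6}$. Mark with a superscript $0$ the quantities computed from $x^0$ with the same errors. By (5),

$$n-\Phi(N^0)\le m_0+C\sum_jm_{j+1}h^2/m_j+C\log n\le C_2h^2\log n ,$$

where $C_2$ does not depend on $C_1$. Take $C_1=2C_2$, so that the right side is $D/2$.

Put $q=P(\Omega\mid A^0)$. On $\Omega$, the matrix $H$ equals $H_\Omega=\operatorname{Var}(S^0\mid A^0,\Omega)$. Hence $E\Phi(H)\ge E\Phi(qH_\Omega)$. By Lemma 6.1, $qH_\Omega=E(I^0\mid A^0)-\Delta$, where

$$\Delta=E(S^0S^{0T}1_{\Omega^c}\mid A^0)+zz^T/q,\qquad z=E\{S^0(1_\Omega-q)\mid A^0\},$$

and $zz^T/q$ is read as zero when $q=0$. Since $|z|^2\le q(1-q)E(|S^0|^2\mid A^0)$,

$$\|\Delta\|^2\le4(1-q)E(|S^0|^4\mid A^0).$$

Therefore $E\|\Delta\|^2\le4\{P(\Omega^c)E|S^0|^8\}^{1/2}\le C/n$. Lemma 6.2 and (3) now give $E\Phi(H)\ge\Phi(N^0)-C$. So $\mathcal D_n(\theta)\le D/2+C\le D$. ∎

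### 6.6 Proof of the Lower Bounds in Theorem 3.3

The proof uses the Remez inequality in the following form (Brudnyi and Ganzburg, 1973). If $P$ is a real polynomial of degree at most $r$, and $G$ is a measurable subset of an interval $\mathcal I$ with $|G|\ge\delta|\mathcal I|$, then

$$\sup_{\mathcal I}|P|\le(4/\delta)^r\sup_G|P| .$$

The final count of holes at many scales is of the kind used for porous sets (Koskela and Rohde, 1997).

By Fubini's theorem it suffices to prove the bounds, with uniform constants, on every segment of a small fixed length parallel to the first axis. Identify such a segment with $[0,1]$, with coordinate $\vartheta$. Let

$$G=\{\vartheta:\mathcal D_n(\vartheta)\le D\},\qquad \epsilon=(1/2-a)/4 .$$

*Step 1: an information clock.* Let $\iota(x)=\sup_z|\partial_z\eta(x,z)|^2$, where $z$ ranges over the complex points within a small fixed distance of $[0,1]$. Then

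$$g(x,\vartheta)+g(x,\vartheta')\ge c\,\iota(x)(\vartheta-\vartheta')^2 . \tag{8}$$

To see this, let $x_i^*(\vartheta)$ and $x_j^*(\vartheta')$ be the support points nearest to $x$. By (C5), the left side is at least $c|x_i^*(\vartheta)-x_j^*(\vartheta')|^2$. As the segment is short and $\iota$ is bounded, this proves (8) if $i\ne j$, or if $i=j$ is of type (a). For type (b), $\eta(x_i^*,\cdot)$ is constant, so $\iota(x)\le C|x-x_i^*|^2\le Cg(x,\vartheta)$.

Put $\tau_k=\sum_{i\le k}\iota(x_i)$ and $k(t)=\max\{k\le n:\tau_k\le t\}$. The design is predictable, so $k(t)$ is a stopping time for $\mathcal F_k=\sigma(U,y_1,\dots,y_k)$.

For $\Omega\in\mathcal F_{k(t)}$, the function $\psi(\vartheta)=P_\vartheta(\Omega)$ extends holomorphically to a fixed neighborhood of $[0,1]$, and

$$|\psi(z)|\le\exp\{Ct(\operatorname{Im}z)^2\}. \tag{9}$$

Indeed, $\psi(z)$ is the integral over $\Omega$ of $\prod_kf(y_k-\eta(x_k,z_k))$, where $z_k=z$ for $k\le k(t)$ and $z_k=0$ afterwards. The numbers $v_k=\operatorname{Im}\eta(x_k,z_k)$ are predictable and satisfy $\sum v_k^2\le t(\operatorname{Im}z)^2$. By (C1), the product of the factors $|f(y_k-\eta(x_k,z_k))|e^{-Cv_k^2}$ integrates to at most one. This proves (9).

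*Step 2: properties of points of $G$.* Let $\vartheta\in G$. By (2) and (C5), $E_\vartheta\sum_kg(x_k,\vartheta)\le D$ and $L_{11}\le CD$. For $\Omega\in\sigma(X)$ it follows that

$$|\psi'(\vartheta)|=|E_\vartheta\{1_\Omega E_\vartheta(S_1\mid\mathcal C)\}|\le C\sqrt D. \tag{10}$$

Also $\Phi(F)\ge E\Phi(H)\ge n-D$. With $\rho$ as in Section 6.3, concavity gives $\rho(E\xi_n,\vartheta)\le D/n$. So the mean design $E\xi_n$ is close to $\xi^*(\vartheta)$, and $ES_1^2\ge cn$.

On $\{\tau_n\le t\}$, the score $S_1$ equals the score stopped at $k(t)$, whose second moment is at most $\mu t$. By (3),

$$cn\le\mu t+Cn\,P_\vartheta(\tau_n>t)^{1/2}.$$

Hence there is $c_0>0$ such that, for large $n$,

$$P_\vartheta(\tau_n>t)\ge c_0\qquad\text{for all }t\le n^{1-\epsilon}. \tag{11}$$

*Step 3: the law of the design is nearly constant where $G$ is dense.* The *levels* are the integers $j$ with $n^{1-2\epsilon}\le4^j\le n^{1-\epsilon}$. Their number $J$ has order $\log n$. Fix $\delta\in(0,1/2]$, and put

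$$r=\lfloor\epsilon\log n/\log(4/\delta)\rfloor,\qquad K_0=(4/\delta)^{4/\epsilon}.$$

Then $(4/\delta)^r\le n^\epsilon$, and $K_0^{-r}\le n^{-3}$ for large $n$. Let $\ell$ be the largest power of two with $C(2K_0\ell)^2\le\log n$, where $C$ is the constant in (9). Thus $\ell\ge c_\delta\sqrt{\log n}$.

The *cells* of level $j$ are the closed dyadic subintervals of $[0,1]$ of length $\ell2^{-j}$. A cell is *thin* if $G$ occupies less than a fraction $\delta$ of it. The claim is that, for every $\Omega\in\sigma(X)\cap\mathcal F_{k(4^j)}$,

$$|\psi'|\le Cn^\epsilon\sqrt D\quad\text{on every cell of level $j$ that is not thin.} \tag{12}$$

By (9), $|\psi|\le n$ on the disc of radius $2K_0\ell2^{-j}$ about the center of the cell. Cauchy's estimate gives $|\psi'|\le n^2$ on the concentric disc of half that radius. On the cell, $\psi'$ therefore differs from its Taylor polynomial $P$ of degree $r$ by at most $n^2K_0^{-r}\le1$. By (10), $|P|\le C\sqrt D+1$ on the part of the cell that lies in $G$. The Remez inequality now gives (12).

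*Step 4: the law of the design must change.* Put

$$\Sigma_j(\vartheta)=\sum_{k:\,4^{j-1}<\tau_k\le4^j}g(x_k,\vartheta).$$

Let $\mathcal T$ be the union of the thin cells of all levels. Define

$$G_0=G\setminus\mathcal T,\qquad G_j=\{\vartheta\in G_0:E_\vartheta\Sigma_j(\vartheta)\le2D/J\}.$$

On $G$ one has $\sum_jE_\vartheta\Sigma_j(\vartheta)\le D$. So each point of $G_0$ belongs to $G_j$ for at least half of the levels, and $\sum_j|G_j|\ge J|G_0|/2$.

Let $h=C_3\sqrt{D/J}$, and suppose that $\vartheta,\vartheta'\in G_j$ are at least $h2^{-j}$ apart. On $\{\tau_n>4^j\}$, the values $\iota(x_k)$ over the indices in $\Sigma_j$ sum to at least $4^j/2$. On this event, (8) gives $\Sigma_j(\vartheta)+\Sigma_j(\vartheta')\ge2c_1h^2$ for a constant $c_1>0$. The event

$$\Omega=\{\tau_n>4^j,\ \Sigma_j(\vartheta)<c_1h^2\}$$

belongs to $\sigma(X)\cap\mathcal F_{k(4^j)}$. Markov's inequality and (11) give

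$$P_\vartheta(\Omega)\ge c_0-\frac{2}{c_1C_3^2},\qquad P_{\vartheta'}(\Omega)\le\frac{2}{c_1C_3^2}.$$

Choose $C_3$ so large that these probabilities differ by at least $c_0/2$.

Suppose also that $|\vartheta-\vartheta'|\le n^{-2\epsilon}D^{-1/2}$. By (12), for large $n$ some thin cell of level $j$ must meet the interval between the two points. Neither point is in $\mathcal T$. So a maximal thin cell, of level at most $j$, lies strictly between them.

*Step 5: counting.* A maximal $h2^{-j}$-separated subset of $G_j$ has at least $|G_j|2^j/(2h)$ points. At most $n^{2\epsilon}\sqrt D$ of the gaps between consecutive points are too long for Step 4. The number $\nu_j$ of maximal thin cells of level at most $j$ therefore satisfies

$$\nu_j\ge|G_j|2^j/(2h)-2n^{2\epsilon}\sqrt D .$$

Maximal thin cells have disjoint interiors, and $\sum_{j\ge i}\ell2^{-j}=2\ell2^{-i}$. Hence

$$2|\mathcal T|\ \ge\ \sum_j\nu_j\ell2^{-j}\ \ge\ \frac{J\ell}{4h}|G_0|-4\ell n^{3\epsilon-1/2}\sqrt D .$$

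Since $h\sqrt D\le Cn^a$ and $a+3\epsilon-1/2=-\epsilon$, this implies

$$|\mathcal T|\ \ge\ c_\delta\frac{(\log n)^2}{\sqrt D}\,\big(|G_0|-Cn^{-\epsilon}\big). \tag{13}$$

By the definition of a thin cell, $|G\cap\mathcal T|\le\delta|\mathcal T|$.

If $D=o\{(\log n)^4\}$, then (13) and $|\mathcal T|\le1$ force $|G_0|\to0$. So $\limsup|G|\le\delta$, uniformly over designs and segments. As $\delta$ is arbitrary, $V_n(D)\to1$. The case $D<1$ follows by monotonicity.

For the remaining bound take $\delta=1/2$. If $|G|\le3/4$, the complement of $G$ has measure at least $1/4$. Otherwise $|G_0|\ge1/4$, and (13) gives

$$1-|G|\ge|\mathcal T|/2\ge c(\log n)^2/\sqrt D .$$

This completes the proof. ∎
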